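# Zeroth-Order Low-Rank Fine-Tuning at the Square Root of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) methods fine-tune large language models with far fewer forward passes than there are parameters, even in a low-rank adapter. The standard explanation is that their cost is proportional to the trace $\Gamma$ of a bound on the Hessian. We show that low-rank probes with learned factors can do quadratically better. Let $L$ be the norm of the Hessian bound, and let $\Lambda$ bound the norms of its two partial traces. Our method reduces the spectral norm of the full gradient to $\varepsilon$ with $\widetilde O((\Lambda+\sqrt{L\Gamma})\Delta/\varepsilon^2)$ loss evaluations, where $\Delta$ is the initial gap. On convex losses, it comes within $\varepsilon$ of every update of nuclear norm at most $R$ with $\widetilde O((\Lambda+\sqrt{L\Gamma})R^2/\varepsilon)$ evaluations. These bounds are independent of the matrix size and extend to minibatch losses. In contrast, every method that combines nonadaptive probes linearly has cost proportional to $\Gamma$. Lower bounds for arbitrary randomized algorithms show that neither $\Lambda$ nor $\sqrt{L\Gamma}$ can be removed.

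**Index Terms.** Zeroth-order optimization, low-rank adaptation, fixed-rank matrix manifold, effective dimension, query complexity.

## I. Introduction

Large language models (LLMs) are often adapted on hardware that can run them but cannot store the activations needed for backpropagation. Low-rank adaptation [1] shrinks the trainable state, and zeroth-order (ZO) methods such as MeZO [2] remove the backward pass. The price is paid in forward passes. Classical theory charges a factor $mn$ for an $m\times n$ weight matrix [3]. More recent analyses replace $mn$ by the effective dimension $\Gamma/L$, where $\Gamma$ and $L$ are the trace and norm of a bound on the Hessian [2], [4]–[6].

Two routes try to lower this cost through low-rank structure. The first draws low-rank probes at random, as in LOZO [7] and SubZero [8]. The second lets the probes depend on what has already been learned. In the ZO Riemannian gradient descent (ZO-RGD) of Wang et al. [9], they lie in the tangent space of the current rank-$r$ adapter. Assuming that the singular values stay away from zero, [9] proves a stationarity bound whose leading term scales with the manifold dimension $r(m+n-r)$.

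Fine-tuning, however, takes place far below this dimension. The experiments in [9] run for 20,000 steps, while a single $5120\times5120$ block at $r=4$ already has dimension 40,944. Such a budget is too small to estimate even one singular vector per block. The question is whether learned low-rank probes can still beat the trace bound that MeZO already achieves.

In this paper, we show that they can. An estimate built from $q$ Gaussian probes consists of a signal of unit size and white noise of variance $1/q$ per coordinate. A step along a dense estimate therefore meets curvature of order $L+\Gamma/q$, which calls for $q\approx\Gamma/L$ probes. A step along the outer product of two estimated factors has noise variance $1/q^2$ in almost every direction. We show that its curvature is of order
$$L+\frac{\Lambda}{q}+\frac{\Gamma}{q^2},$$
where $\Lambda$ bounds the partial traces. Hence $q\approx\Lambda/L+\sqrt{\Gamma/L}$ probes suffice, although each factor may be almost entirely noise.

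### A. Related Work

Trace-dependent ZO bounds appear in [2], [4], [5]. Akiyama [6] obtains the nonconvex rate $O(\Gamma\Delta/\varepsilon^2)$ under a pointwise trace-norm condition. Park et al. [10] find similar rates across a broad family of random subspace perturbations. For approximately rank-$k$ gradients, Allen et al. [11] use matrix sensing with $O(k(m+n))$ queries per gradient, and they suggest adaptive sampling as a further direction. Tong and Chen [12] learn the probing subspace from finite differences, and Chen and Ma [13] use power iteration within ZO spectral optimization. We are not aware of an earlier bound for general smooth matrix losses that is both independent of the width and sublinear in $\Gamma$.

Our inner loop is a noisy power method [14]. Huang et al. [15] run such a method from bandit feedback, with a sample size that grows with the dimension. The new point here is an analysis in which the iterates need never approach a singular vector. Our outer loops are the standard greedy rank-one and Frank–Wolfe schemes [16], [17], also used for adapters in [18].

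Recent ZO lower bounds include [19], for low curvature trace, and [20], which also treats scalar queries as measurements of a random matrix. Our lower bounds combine a planted Gaussian model, as in [21], with a channel-capacity argument, as in [22].

### B. Contributions

1) We develop ZO tangent power descent (ZO-TPD) and a variant for convex losses (ZO-TPD-C). Both use only rank-one probes and return a low-rank adapter.

2) We prove that, up to a logarithm, these methods replace $\Gamma$ by $\Lambda+\sqrt{L\Gamma}$ for spectral-norm stationarity and for nuclear-norm comparators. We make no assumption on the singular values of the iterates or on the size or rank of the gradients.

3) We prove a lower bound for all randomized algorithms. It matches the upper bound up to logarithms when $\Lambda\ge\sqrt{L\Gamma}$, at every noise level. With exact values, it also matches when $\Lambda/L$ exceeds the number of outer iterations, however large $\Gamma$ is. We further show that the speedup is impossible for linear combinations of nonadaptive probes, and impossible in the Frobenius geometry.

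### C. Organization and Notation

Section II presents the method, and Section III gives the upper and lower bounds. Section IV discusses examples and limitations, and Section V concludes. The Appendix contains the remaining proofs.

We write $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. The vectors $e_i$ form the standard basis. For a positive semidefinite (PSD) operator $H$ on matrices, $\|Y\|_H^2=\langle Y,HY\rangle$. Logarithms are natural. The symbols $c,c',C$ and their subscripted versions denote positive absolute constants.

## II. Proposed Method

### A. Zeroth-Order Optimization

Let $f(X)=\mathbb E_\xi F(X;\xi)$ be the loss as a function of an additive update $X\in\mathbb R^{m\times n}$ to frozen weights. Section IV treats several weight matrices. A *query* selects two points and returns $F(\cdot;\xi)$ at both, for a fresh minibatch $\xi$. One query thus provides
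$$\delta_\mu F(X,Z;\xi)=\frac{F(X+\mu Z;\xi)-F(X-\mu Z;\xi)}{2\mu}.$$

**Assumption 1 (Stochastic oracle).** Each $F(\cdot;\xi)$ has an $L_F$-Lipschitz gradient, for some known $L_F<\infty$. At every point, $\mathbb E\nabla F=\nabla f$ and $\mathbb E\|\nabla F-\nabla f\|_{\mathrm F}^2\le\sigma^2$.

The constant $L_F$ will affect only the radius $\mu$.

### B. Problem Formulation

Let $0<L\le\Lambda\le\Gamma$. A PSD operator $H$ has *profile* $(L,\Lambda,\Gamma)$ if $H\preceq LI$, $\operatorname{tr}H\le\Gamma$, and all unit vectors $u,v$ satisfy
$$\sum_{j=1}^n\|ue_j^\top\|_H^2\le\Lambda,\qquad \sum_{i=1}^m\|e_iv^\top\|_H^2\le\Lambda. \tag{1}$$
The two quadratic forms in (1) are the partial traces of $H$. Each has trace $\operatorname{tr}H$. We define the *effective width*
$$\omega=\Lambda/L+\sqrt{\Gamma/L}\ \ge 2 .$$

**Assumption 2 (Curvature).** For every $X$, there is an operator $H_X$ of profile $(L,\Lambda,\Gamma)$ such that
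$$f(X+Y)\le f(X)+\langle\nabla f(X),Y\rangle+\tfrac12\|Y\|_{H_X}^2\quad\text{for all }Y.$$

This is an envelope condition of the kind used in [2], [5]. Recording $\Lambda$ imposes no restriction, because $\Lambda=\Gamma$ is always valid.

We study two tasks. Each has an accuracy parameter $\tau$ and a noise parameter $\chi$.

**(S) Stationarity.** Given $\Delta\ge f(0)-\inf f$, return $\widehat X$ with $\mathbb E\|\nabla f(\widehat X)\|_2\le\varepsilon$. Here $\tau=\Delta/\varepsilon^2$ and $\chi=\sigma^2/\varepsilon^2$.

**(C) Convex minimization.** Suppose that $f$ is convex and that $H_X=H$ does not depend on $X$. Return $\widehat X$ with $\mathbb Ef(\widehat X)\le\min_{\|W\|_*\le R}f(W)+\varepsilon$. Here $\tau=R^2/\varepsilon$ and $\chi=\sigma^2R^2/\varepsilon^2$.

Task (S) concerns the full gradient, including its component normal to the fixed-rank manifold. In task (C), the norm bound applies only to the comparator $W$.

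### C. ZO Tangent Power Estimation

The tangent space of the rank-one manifold at $ab^\top$ consists of the matrices $zb^\top+az'^\top$. We probe its two parts alternately, and each round replaces one factor by its new estimate.

> **Algorithm 1: Tangent power estimator**
>
> **Input:** a point $X$, a noise bound $\sigma>0$, and a radius $\mu>0$.
>
> 1. Set $q=\lceil\omega\rceil$ and $J=\lceil\log(2q)\rceil$. Draw $x_0\sim\mathcal N(0,I_n/q)$.
> 2. For $j=0,\dots,J-1$:
>    - Draw independent standard Gaussian vectors $z_1,\dots,z_q$, in $\mathbb R^m$ for even $j$ and in $\mathbb R^n$ for odd $j$.
>    - Set $Z_i=z_ix_j^\top$ for even $j$ and $Z_i=x_jz_i^\top$ for odd $j$.
>    - With fresh $\xi_i$ and $\zeta_i\sim\mathcal N(0,1)$, set $s_i=\delta_\mu F(X,Z_i;\xi_i)+\sigma\zeta_i$.
>    - Set $x_{j+1}=\sum_is_iz_i/(\sqrt q\,\|s\|)$, where $s=(s_1,\dots,s_q)$.
>    - Set $D_j=x_{j+1}x_j^\top$ for even $j$ and $D_j=x_jx_{j+1}^\top$ for odd $j$.
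>
> **Output:** $D=D_j$ for an independent uniform $j\in\{0,\dots,J-1\}$.

The factors are normalized by the measured scalars, which keeps their noise variance at most $1/q$ per coordinate at every width. The added noise $\sigma\zeta_i$ is used for anticoncentration and to absorb finite-difference errors.

### D. ZO Low-Rank Optimization Algorithms

Both algorithms start at $X_0=0$. For $t=0,\dots,r-1$, they obtain a direction $D^{(t)}$ from Algorithm 1 at $X_t$ and update as follows:
$$\text{ZO-TPD:}\qquad X_{t+1}=X_t-\eta D^{(t)},\qquad \eta=\sqrt{\Delta/(10Lr)};$$
$$\text{ZO-TPD-C:}\qquad X_{t+1}=(1-\alpha_t)X_t-\alpha_t\frac Rc D^{(t)},\qquad \alpha_t=\frac2{t+2}.$$
Here $c$ is the constant of Proposition 3.

The iterate $X_t$ has rank at most $t$. The sums in Algorithm 1 can be accumulated one probe at a time, so the optimizer stores $O(r(m+n))$ numbers. It needs no dense random matrix and no singular value decomposition.

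## III. Theoretical Results

### A. Directional Properties of the Estimator

Fix $X$, write $G=\nabla f(X)$, and let Assumption 1 hold with $\sigma>0$. We first study the *ideal* estimator, in which $\langle\nabla F(X;\xi_i),Z_i\rangle$ replaces the finite difference.

In an even round $j$, put $y=Gx_j$ and $y_i=\nabla F(X;\xi_i)x_j$. In an odd round, transpose the two gradients. Then
$$s_i=\langle y_i,z_i\rangle+\sigma\zeta_i .$$
Let $u_i=y_i/\|y_i\|$, with $u_i=0$ if $y_i=0$, and let $\gamma_i=\langle u_i,z_i\rangle$.

Let $\mathcal F_j$ denote the history up to $x_j$. Let $\mathcal G_j$ also include all $\xi_i,\gamma_i,\zeta_i$ of round $j$. Given $\mathcal G_j$, the vector $s$ is fixed, and the vectors $z_i-\gamma_iu_i$ are independent centered Gaussians with covariance at most $I$. Thus $x_{j+1}$ is conditionally Gaussian, with mean and covariance
$$\bar x_{j+1}=\frac{\sum_is_i\gamma_iu_i}{\sqrt q\,\|s\|},\qquad \operatorname{Cov}(x_{j+1}\mid\mathcal G_j)\preceq I/q. \tag{2}$$
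Cauchy–Schwarz gives $\mathbb E\|\bar x_{j+1}\|^2\le q^{-1}\sum_i\mathbb E\gamma_i^2\le1$. The vector $x_0$ has the same properties with $\bar x_0=0$. Consequently, every deterministic PSD matrix $A$ satisfies
$$\mathbb E\,x_j^\top Ax_j\le\|A\|_2+\operatorname{tr}(A)/q. \tag{3}$$
By Assumption 1, $\mathbb E[\|y_i-y\|^2\mid\mathcal F_j]$ is a deterministic PSD quadratic form in $x_j$ with trace at most $\sigma^2$. Hence
$$\mathbb E\|y_i-y\|^2\le2\sigma^2. \tag{4}$$

**Proposition 1 (Curvature of the direction).** For every fixed $H$ of profile $(L,\Lambda,\Gamma)$, the ideal estimator satisfies
$$\mathbb E\|D\|_H^2\le3L+16\Lambda/q+\Gamma/q^2\le19L .$$

*Proof.* Consider an even $j$; odd rounds are symmetric. By (2),
$$\mathbb E\big[\|D_j\|_H^2\mid\mathcal G_j\big]\le\|\bar x_{j+1}x_j^\top\|_H^2+\frac1q\sum_k\|e_kx_j^\top\|_H^2 .$$
By (1) and (3), the second term has expectation at most $\Lambda/q+\Gamma/q^2$. For the first term, the triangle inequality and Cauchy–Schwarz give
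$$\|\bar x_{j+1}x_j^\top\|_H^2\le\frac1q\sum_i\gamma_i^2\|u_ix_j^\top\|_H^2,$$
and $\mathbb E[\gamma_i^2\mid\mathcal F_j,\xi_i]\le1$.

The vector $u_i$ depends on the noise in $x_j$, and Lemma 1 in the Appendix controls this dependence. We apply it conditionally on $\xi_i$ and $\mathcal G_{j-1}$, where $\mathcal G_{-1}$ is trivial. It yields
$$\mathbb E\|u_ix_j^\top\|_H^2\le3L\,\mathbb E\|\bar x_j\|^2+15\Lambda/q .$$
Adding the two bounds proves the first inequality. The second follows from $q\ge\omega$. ∎

**Proposition 2 (Expected gradient alignment).** There is an absolute constant $c_0\in(0,1]$ such that the ideal estimator satisfies
$$\mathbb E\langle G,D\rangle\ge c_0\|G\|_2-2\sigma .$$

*Proof.* Assume $G\ne0$, since otherwise the claim is trivial. Write $\nu_j=\|s\|/\sqrt q$ in round $j$, and let $\varrho_i=s_i-\langle y,z_i\rangle$. Then
$$\langle G,D_j\rangle=\langle y,x_{j+1}\rangle=\frac{\|s\|^2-\langle s,\varrho\rangle}{\sqrt q\,\|s\|}\ge\nu_j-\frac{\|\varrho\|}{\sqrt q}.$$
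By (4), $\mathbb E\varrho_i^2\le3\sigma^2$. It therefore suffices to prove $J^{-1}\sum_j\mathbb E\nu_j\ge c_0\|G\|_2$.

Fix a leading pair of singular vectors of $G$. Let $v_j$ be the right one for even $j$ and the left one for odd $j$, and put $a_j=\langle v_j,x_j\rangle$. Then
$$\nu_ja_{j+1}=p_j:=\frac1q\sum_is_i\langle v_{j+1},z_i\rangle .$$
Condition on $\mathcal F_j$ and on the minibatches of round $j$, and denote this expectation by $\mathbb E'$. The variable $p_j$ is now a quadratic polynomial in standard Gaussians. Its variance is at least $\sigma^2/q$, and its mean is
$$\|G\|_2a_j+b_j,\qquad b_j=\frac1q\sum_i\langle v_{j+1},y_i-y\rangle .$$
Cauchy–Schwarz gives
$$\mathbb E'p_j^2\ge(\|G\|_2a_j+b_j)^2+\frac{\sigma^2}q\ge\frac{\|G\|_2^2a_j^2}{1+qb_j^2/\sigma^2}. \tag{5}$$
The summands of $b_j$ are independent and centered given $\mathcal F_j$. Thus (4) gives $q\,\mathbb Eb_j^2\le2\sigma^2$.

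The Carbery–Wright inequality [23, Thm. 8] states that a nonzero polynomial $p$ of degree at most two in standard Gaussians satisfies
$$\Pr\big(|p|\le t(\mathbb Ep^2)^{1/2}\big)\le C\sqrt t\qquad\text{for all }t>0.$$
Integrating this tail gives $\mathbb E\log|p|\ge\frac12\log\mathbb Ep^2-2C$. Together with (5) and Jensen's inequality, this implies
$$\mathbb E\log\nu_j+\mathbb E\log|a_{j+1}|\ge\log\|G\|_2+\mathbb E\log|a_j|-2C-\tfrac12\log3. \tag{6}$$
All these logarithms are integrable. Indeed, $p_j$ and $\nu_j$ have finite second moments, $\mathbb E'p_j^2\ge\sigma^2/q$, and $s_1$ has a bounded density.

Since $a_0\sim\mathcal N(0,1/q)$, we have $\mathbb E\log|a_0|\ge-\frac12\log q-1$. By (3), $\mathbb E\log|a_J|\le\frac12\log2$. Summing (6) and using $J\ge\log(2q)$ yields
$$\frac1J\sum_{j<J}\mathbb E\log\nu_j\ge\log\|G\|_2-2C-\tfrac12\log3-\tfrac32 .$$
A final application of Jensen's inequality proves the claim with $c_0=e^{-2C-3}$. ∎

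This proof does not need the power iteration to converge. The leading coordinate starts at size $q^{-1/2}$ and ends at size $O(1)$, so the normalizers cannot stay far below $\|G\|_2$ for $\log q$ rounds.

**Proposition 3 (Finite differences).** Let $c=c_0/2$ and
$$0<\mu\le\frac{c^2\sigma}{4qJ(mn)^3L_F}. \tag{7}$$
For every fixed $H$ of profile $(L,\Lambda,\Gamma)$, the output of Algorithm 1 satisfies
$$\mathbb E\langle G,D\rangle\ge c\|G\|_2-2\sigma,\qquad\mathbb E\|D\|_H^2\le20L. \tag{8}$$

*Proof.* In both the actual and the ideal run, $\|x_{j+1}\|^2\le q^{-1}\sum_i\|z_i\|^2$. Independence of the Gaussians across rounds gives
$$\mathbb E\|Z_i\|_{\mathrm F}^2\le mn,\qquad\mathbb E\|D\|_{\mathrm F}^2\le mn,\qquad\mathbb E\|D\|_{\mathrm F}^4\le9(mn)^2 .$$
Couple the runs through the same $x_0$, Gaussian vectors, minibatches and output index. While they agree, their next scalars $s_i$ are conditionally Gaussian with variance $\sigma^2$. The means differ by at most $\mu L_F\|Z_i\|_{\mathrm F}^2/2$. Couple these scalars maximally. The probability that the runs ever disagree is then at most
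$$\delta:=qJmn\,\mu L_F/\sigma\le c^2/(2mn)^2 .$$
Since $D$ has rank at most one, $|\langle G,D\rangle|\le\|G\|_2\|D\|_{\mathrm F}$. By Cauchy–Schwarz, the expected alignment changes by at most $2\|G\|_2\sqrt{mn\delta}\le c\|G\|_2$. The expected curvature increases by at most $3Lmn\sqrt\delta\le L$. Propositions 1 and 2 now give (8). ∎

### B. Convergence Analysis

**Theorem 1 (Width-free convergence).** Let Assumptions 1 and 2 hold with $\sigma>0$, and let $\mu$ satisfy (7). Both algorithms use $rqJ=O(r\omega\log\omega)$ queries, and their iterates have rank at most $r$.

(a) In the setting of task (S), ZO-TPD satisfies
$$\frac1r\sum_{t<r}\mathbb E\|\nabla f(X_t)\|_2\le\frac7c\sqrt{\frac{L\Delta}r}+\frac{2\sigma}c .$$

(b) In the setting of task (C), ZO-TPD-C satisfies
$$\mathbb Ef(X_r)-\min_{\|W\|_*\le R}f(W)\le\frac{160LR^2}{c^2(r+2)}+\frac{2R\sigma}c .$$

*Proof.* See the Appendix. ∎

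The number of queries is, up to a logarithm, the rank times the effective width. The product $r\omega$ thus takes the place of the manifold dimension.

**Corollary 1 (Square-root scaling).** Let $\tau L\ge1$ and $\sigma\ge0$. Each of the tasks (S) and (C) can be solved with an adapter of rank $O(\tau L)$, using
$$O\Big(\tau\big(\Lambda+\sqrt{L\Gamma}\big)(1+\chi)\log\omega\Big) \tag{9}$$
queries.

*Proof.* Put $\sigma_0=c\varepsilon/4$ for (S) and $\sigma_0=c\varepsilon/(4R)$ for (C). Average each finite difference over $\max\{1,\lceil\sigma^2/\sigma_0^2\rceil\}=O(1+\chi)$ independent queries. The averaged oracle satisfies Assumption 1 with noise bound $\sigma_0$. Apply Theorem 1 with $r=\lceil320\tau L/c^2\rceil$. For (S), return a uniformly random $X_t$ with $t<r$. ∎

### C. Lower Bounds

In this subsection, $\tau L\ge768^2$ and $m,n\ge\tau\Gamma$. Algorithms may be randomized, and they may query and return matrices of any rank. An algorithm *solves* a task if it does so on every instance satisfying Assumptions 1 and 2 and the conditions of that task. Each statement holds for (S) and for (C).

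**Theorem 2 (Lower bound for all algorithms).** Let $L_\tau=\min\{L,\sqrt{\Lambda/\tau}\}$. If an algorithm solves the task with at most $T$ queries, then
$$T\ge c'\,\frac{\tau\Lambda(1+\chi)+\tau\sqrt{L_\tau\Gamma}}{\log(\tau\Gamma)} .$$

*Proof.* See the Appendix. ∎

Hence (9) is minimax optimal up to logarithms in two regimes:

- $\Lambda\ge\sqrt{L\Gamma}$, with arbitrary noise.
- $\Lambda/L\ge\tau L$ and $\chi=O(1)$, with arbitrary $\Gamma$. In this regime, once $\Gamma\ge\Lambda^2/L$, the optimal cost is $\widetilde\Theta(\tau\sqrt{L\Gamma})$.

The next theorem identifies what the speedup requires.

**Theorem 3 (Adaptivity, geometry and rank).** Let $\sigma=0$, and consider an algorithm that solves the task.

(a) Suppose its output lies in the span of $T$ random matrices whose joint distribution does not depend on $f$. Then $T\ge c'\tau\Gamma$, however the coefficients are chosen.

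(b) If the Frobenius norm replaces the spectral norm in (S), or the nuclear norm in (C), then the algorithm needs at least $c'\tau\Gamma/\log(\tau\Gamma)$ queries.

(c) If $\Lambda\ge\tau L^2$ and $\Gamma\ge\tau^2L^3$, then on some instance its output has rank at least $c'\tau L$ with probability at least $1/2$.

*Proof.* See the Appendix. ∎

Part (a) covers the basic versions of MeZO, LOZO and SubZero, with any step sizes. When $\Lambda\le\sqrt{L\Gamma}$, they need $\Omega(\sqrt{\Gamma/L}/\log\omega)$ times as many queries as our methods, for the same task on the same class. Part (c) shows that the rank in Corollary 1 cannot be reduced in general.

## IV. Examples and Discussion

*Isotropic curvature.* If $H=LI$, then $\omega=\Theta(m+n)$. Theorem 1 uses $\widetilde O(r(m+n))$ queries, the order of the manifold dimension in [9].

*One network layer.* Let $F(X;\xi)=\psi_\xi(Xh_\xi)$, where $h_\xi$ is the layer input and $\psi_\xi$ describes the rest of the network. Suppose $\nabla^2\psi_\xi\preceq A$ for a PSD matrix $A$, and put $B=\mathbb E h_\xi h_\xi^\top$. Assumption 2 holds with $\|Y\|_H^2=\operatorname{tr}(Y^\top AYB)$. With $d_A=\operatorname{tr}A/\|A\|_2$ and $d_B=\operatorname{tr}B/\|B\|_2$,
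$$\Gamma/L=d_Ad_B,\qquad\Lambda/L=\max\{d_A,d_B\},\qquad\omega=\Theta(d_A+d_B).$$
The product of the two effective dimensions becomes their sum. Such profiles lie in the first regime of Theorem 2.

*Several layers.* Given $N$ weight matrices, place them on the diagonal of one large matrix and let $f$ ignore the other blocks. Biases are blocks with one column. The envelope keeps its norm and trace. Its partial traces are bounded by the largest partial trace of a single layer, because each matrix in (1) meets only one diagonal block.

Our results then control $\max_\ell\|\nabla_\ell f\|_2$, compete with all updates satisfying $\sum_\ell\|W_\ell\|_*\le R$, and give rank at most $r$ in each layer. Suppose each diagonal block of the envelope has the form above with $d_A,d_B\le d$. Then the bound $Nd^2$ on the effective dimension is replaced by $\omega\le(1+\sqrt N)d$.

*Limitations.* The upper and lower bounds do not match everywhere. With exact values and $\Lambda/L<\min\{\tau L,\sqrt{\Gamma/L}\}$, they differ by a factor of at most $(\tau L^2/\Lambda)^{1/4}$, up to logarithms. The optimal noise dependence of the square-root term is also open. Assumption 2 requires an envelope, which the pointwise condition of [6] does not supply. The radius (7) shrinks with the width and presumes exact arithmetic. Our upper bounds concern the new methods and do not cover ZO-RGD itself. We have not optimized constants or run experiments.

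## V. Conclusion

Low-rank structure saves forward passes even when the budget is far below the width of the model. Learned rank-one probes replace the Hessian trace $\Gamma$ by $\Lambda+\sqrt{L\Gamma}$, while linear combinations of nonadaptive probes cannot improve on $\Gamma$. Both terms in the new bound are necessary. It remains to determine the complexity in the intermediate regime and whether ZO-RGD attains the same speedup.

## Appendix: Proofs of the Upper and Lower Bounds

Lemma 1 completes the proof of Proposition 1. Lemmas 2–4 construct and analyze the hard instances.

### Technical Lemmas

**Lemma 1 (Self-normalized Gaussian outer products).** Let $x$ be Gaussian with mean $\bar x$ and covariance at most $I/q$. Let $y=Mx$ for a fixed matrix $M$, and let $u=y/\|y\|$, with $u=0$ if $y=0$. If $H$ has profile $(L,\Lambda,\Gamma)$, then
$$\mathbb E\|ux^\top\|_H^2\le3L\|\bar x\|^2+15\Lambda/q .$$

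*Proof.* First consider any jointly Gaussian pair
$$y=\bar y+\sum_kw_ka_k,\qquad g=\sum_kw_kb_k,$$
where $w$ is standard Gaussian and $\sum_kb_kb_k^\top\preceq I/q$. The expansion
$$yg^\top=\sum_ka_kb_k^\top+\sum_kw_k\bar yb_k^\top+\sum_{k,l}(w_kw_l-\mathbf 1_{k=l})a_kb_l^\top$$
has three mutually orthogonal parts. By (1), $\sum_l\|ab_l^\top\|_H^2\le\Lambda\|a\|^2/q$ for every $a$. Also $\|\sum_ka_kb_k^\top\|_{\mathrm F}^2\le\sum_k\|a_k\|^2/q$. Therefore
$$\mathbb E\|yg^\top\|_H^2\le\frac{L\sum_k\|a_k\|^2+\Lambda\|\bar y\|^2+2\Lambda\sum_k\|a_k\|^2}q\le\frac{3\Lambda}q\,\mathbb E\|y\|^2. \tag{10}$$

Now write $x=\bar x+Bz$, with $z$ standard Gaussian and $\|B\|_2^2\le1/q$, and take $y=Mx$. For $\beta\ge0$, let $\Psi(\beta)=\mathbb Ee^{-\beta\|y\|^2/2}$. Let $\mathbb E_\beta$ denote expectation after reweighting by $e^{-\beta\|y\|^2/2}/\Psi(\beta)$.

Under this law, $z$ is Gaussian with covariance at most $I$. Its mean $z_\beta$ minimizes the 1-strongly convex function $(\|z\|^2+\beta\|y\|^2)/2$. That function is therefore at least $(\|z_\beta\|^2+\|z-z_\beta\|^2)/2$. Integration gives $\Psi(\beta)\le e^{-\|z_\beta\|^2/2}$.

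Split $x=\bar x+Bz_\beta+B(z-z_\beta)$ and apply (10) to the last part. This yields
$$\mathbb E_\beta\|yx^\top\|_H^2\le3\,\mathbb E_\beta\|y\|^2\Big(L\|\bar x\|^2+\frac{2L}q\log\frac1{\Psi(\beta)}+\frac{3\Lambda}q\Big).$$
Finally, we have the identities
$$\mathbb E\|ux^\top\|_H^2=\frac12\int_0^\infty\Psi(\beta)\,\mathbb E_\beta\|yx^\top\|_H^2\,d\beta,\qquad-\Psi'(\beta)=\frac12\Psi(\beta)\,\mathbb E_\beta\|y\|^2 .$$
Substitute $t=\Psi(\beta)\in(0,1]$ and use $\int_0^1\log(1/t)\,dt=1$. The resulting bound is $3L\|\bar x\|^2+(6L+9\Lambda)/q$, and $L\le\Lambda$ finishes the proof. ∎

We next define the hard instances on $d\times d$ matrices. They extend to larger matrices by ignoring the other entries, which preserves the profile.

A *hidden pair* $(\mathcal A,w)$ consists of a linear map $\mathcal A$ from $\mathbb R^{d\times d}$ to a Euclidean space, with $\mathcal A\mathcal A^*=I$, and a unit vector $w$ in that space. It has *order* $K$ if $\|\mathcal A^*y\|_*\le\sqrt K\|y\|$ for all $y$. Fix $\vartheta\in[1/d,1/12]$, and call $X$ *good* if
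$$\|\mathcal AX-w\|\le1/4\quad\text{and}\quad\|X\|_{\mathrm F}\le1/\vartheta .$$

Let $p=d^2+1$ and $\delta=\vartheta^2/100$. Let $\Xi$ be a standard Gaussian element of the space of symmetric $p\times p$ matrices, independent of the hidden pair. For $z=(X,a)\in\mathbb R^p$, define
$$Q(z)=\|\mathcal AX-aw\|^2+z^\top Pz,\qquad P=\delta I+\frac\delta{4p}\Xi .$$
Call the instance *valid* if $0\preceq P\preceq2\delta I$. Since $\mathbb E\|\Xi\|_{\mathrm F}^2\le p^2$, this has probability at least $15/16$. With $\varphi(X)=\sqrt{1+\vartheta^2\|X\|_{\mathrm F}^2}$, put
$$f_S(X)=\sqrt{1+Q(X,\varphi(X))},\qquad f_C(X)=\sqrt{1+Q(X,1)+\vartheta^2\|X\|_{\mathrm F}^2}-1 .$$
The matrix $\Xi$ limits the information in an exact function value. The function $\varphi$ moves the target away as $X$ accumulates noise.

**Lemma 2 (Properties of the instances).** For a valid instance of order $K$:

(i) Both functions satisfy $\|\nabla f\|_{\mathrm F}\le2$ and $-H_0\preceq\nabla^2f\preceq H_0$, where $H_0=2\mathcal A^*\mathcal A+4\vartheta^2I$.

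(ii) We have $f_S(0)-\inf f_S\le1$. If $\|\nabla f_S(X)\|_2\le1/(8\sqrt K)$, then $X/\varphi(X)$ is good.

(iii) The function $f_C$ is convex and nonnegative, and $f_C(\mathcal A^*w)\le1/256$. If $f_C(X)\le1/64$, then $X$ is good.

*Proof.* Write $Q(z)=z^\top Mz$, so that $0\preceq M\preceq(2+2\delta)I$. The function $g=\sqrt{1+Q}$ satisfies
$$\nabla g=Mz/g,\qquad\|\nabla g\|\le3/2,\qquad0\preceq\nabla^2g\preceq M.$$
Also $\|\nabla\varphi\|_{\mathrm F}\le\vartheta$ and $0\preceq\nabla^2\varphi\preceq\vartheta^2I$. For a direction $Y$, put $\widetilde Y=(Y,\langle\nabla\varphi,Y\rangle)$. The chain rule gives $\|\nabla f_S\|_{\mathrm F}\le2$ and
$$|\nabla^2f_S[Y,Y]|\le Q(\widetilde Y)+\tfrac32\vartheta^2\|Y\|_{\mathrm F}^2\le2\|\mathcal AY\|^2+4\vartheta^2\|Y\|_{\mathrm F}^2 .$$
Applying the formulas for $g$ to the form $Q+\vartheta^2\|X\|_{\mathrm F}^2$ gives $\|\nabla f_C\|_{\mathrm F}\le2$ and $0\preceq\nabla^2f_C\preceq\mathcal A^*\mathcal A+(2\delta+\vartheta^2)I$. This proves (i) and the convexity of $f_C$.

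For (ii), note that $f_S\ge1$ and $f_S(0)\le2$. The norm condition on $X/\varphi$ always holds. Suppose that $y=\mathcal AX-\varphi w$ satisfies $\|y\|>\varphi/4$. Then $z=(X,\varphi)$ has $\|z\|\le\sqrt2\varphi/\vartheta\le6\|y\|/\vartheta$. For $Y=\mathcal A^*y$, we have $\|\widetilde Y\|\le2\|y\|$. Hence
$$z^\top M\widetilde Y\ge(1-\vartheta-24\delta/\vartheta)\|y\|^2\ge\tfrac34\|y\|^2,$$
$$g(z)^2\le(17+72\delta/\vartheta^2)\|y\|^2\le25\|y\|^2 .$$
Thus $\langle\nabla f_S(X),Y\rangle\ge\frac3{20}\|y\|$. Since $\|Y\|_*\le\sqrt K\|y\|$, we obtain $\|\nabla f_S(X)\|_2>1/(8\sqrt K)$.

For (iii), we have $f_C(\mathcal A^*w)\le(4\delta+\vartheta^2)/2\le1/256$. If $f_C(X)\le1/64$, then $\|\mathcal AX-w\|^2+\vartheta^2\|X\|_{\mathrm F}^2\le1/16$, so $X$ is good. ∎

**Lemma 3 (Information in exact values).** Let the hidden pair be random. Suppose each fixed matrix is good with probability at most $e^{-h}$, where $h\ge8$. If a randomized procedure evaluates $Q$ at no more than $T$ adaptively chosen points and returns a good matrix with probability at least $1/4$, then $T\ge c_1h/\log d$.

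*Proof.* Let $M_0$ be the matrix of the form $\|\mathcal AX-aw\|^2$, so that $\|M_0\|_{\mathrm F}^2\le4p$. After subtracting $\delta\|z\|^2$, an evaluation is a linear measurement of $M_0+\delta\Xi/(4p)$. By Gram–Schmidt, we may assume that the measurement matrices $B_1,B_2,\dots$ are orthonormal.

Given the hidden pair, the random seed and the past responses, response $t$ is then Gaussian with mean $\langle M_0,B_t\rangle$ and variance $\delta^2/(4p)^2$. The chain rule and the capacity of the Gaussian channel bound the mutual information between the hidden pair and the output by
$$I\le\frac T2\log\big(1+64p^3/\delta^2\big)\le C_1T\log d .$$
An output independent of the hidden pair is good with probability at most $e^{-h}$. Data processing for the success indicator therefore gives $I\ge h/4-\log2\ge h/8$. ∎

**Lemma 4 (Good matrices are rare).**

(i) If $\mathcal A$ is fixed and $w$ is uniform on the unit sphere of $\mathbb R^d$, each fixed matrix is good with probability at most $e^{-d/4}$.

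(ii) Let $\mathcal AX=U^\top XV$ and $w=I_K/\sqrt K$, where $U,V$ are independent uniform orthonormal $d\times K$ frames. If $b:=\vartheta d\ge256K$, each fixed matrix is good with probability at most $e^{-bK/128}$.

*Proof.* (i) The vectors $w$ for which $X$ is good form a set of diameter at most $1/2$. This set lies in a cap $\{\langle w,w_0\rangle\ge7/8\}$ with $\|w_0\|=1$. The cap has measure at most $e^{-d(7/8)^2/2}$ [24, Lem. 2.2].

(ii) Fix $X$ with $\|X\|_{\mathrm F}\le1/\vartheta$. Let $Y$ be $X$ minus its best approximation of rank $\lfloor K/4\rfloor$. Then $\|Y\|_{\mathrm F}\le1/\vartheta$ and $\|Y\|_2\le2/(\vartheta\sqrt K)$.

The nuclear distance from $w$ to the matrices of rank at most $K/4$ is at least $3\sqrt K/4$. If $X$ is good, then $\|U^\top XV-w\|_*\le\sqrt K/4$, and so $\|U^\top YV\|_*\ge\sqrt K/2$. Take a $\frac12$-net of the spectral-norm unit ball of $\mathbb R^{K\times K}$, with at most $5^{K^2}$ elements. When $X$ is good, some element $O$ of the net satisfies
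$$\langle O,U^\top YV\rangle\ge\sqrt K/4. \tag{11}$$

Realize $U,V$ as the polar factors of independent matrices $G_1,G_2$ with $\mathcal N(0,1/d)$ entries. Orthogonal invariance gives $\mathbb E[G_1\mid U]=\kappa U$ and $\mathbb E[G_2\mid V]=\kappa V$. Gordon's bound [25, Thm. II.13] gives
$$\kappa\ge\mathbb E\sigma_{\min}(G_1)\ge1-\sqrt{K/d}\ge1/2.$$
The singular values $\lambda_i$ of $(O\otimes Y)/d$ satisfy $\max_i\lambda_i\le2/(b\sqrt K)$ and $\sum_i\lambda_i^2\le K/b^2$. With $\beta=b\sqrt K/4$, Jensen's inequality yields
$$\mathbb Ee^{\beta\kappa^2\langle O,U^\top YV\rangle}\le\mathbb Ee^{\beta\langle O,G_1^\top YG_2\rangle}=\prod_i(1-\beta^2\lambda_i^2)^{-1/2}\le e^{K^2/16}.$$
Thus (11) has probability at most $e^{K^2/16-bK/64}$ for each $O$. A union bound over the net gives $e^{2K^2-bK/64}\le e^{-bK/128}$. ∎

### Proof of Theorem 1

Write $G_t=\nabla f(X_t)$.

(a) Assumption 2 and (8), applied conditionally on the history up to $X_t$, give
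$$\mathbb Ef(X_{t+1})\le\mathbb Ef(X_t)-\eta\big(c\,\mathbb E\|G_t\|_2-2\sigma\big)+10L\eta^2 .$$
Summing over $t$ yields
$$\frac cr\sum_{t<r}\mathbb E\|G_t\|_2\le\frac\Delta{\eta r}+10L\eta+2\sigma=2\sqrt{\frac{10L\Delta}r}+2\sigma .$$

(b) Put $\rho=R/c$. The iterate $X_t$ is a convex combination, with deterministic weights, of $0$ and the earlier matrices $-\rho D^{(i)}$. By (8), $\mathbb E\|X_t\|_H^2\le20L\rho^2$. Hence
$$\mathbb E\|X_{t+1}-X_t\|_H^2\le80\alpha_t^2L\rho^2 .$$
For $\|W\|_*\le R$, convexity gives
$$\langle G_t,X_t\rangle+R\|G_t\|_2\ge\langle G_t,X_t-W\rangle\ge f(X_t)-f(W).$$
By Assumption 2 and (8), the quantity $\Phi_t=\mathbb Ef(X_t)-f(W)-2\rho\sigma$ therefore satisfies
$$\Phi_{t+1}\le(1-\alpha_t)\Phi_t+40\alpha_t^2L\rho^2 .$$
Since $\alpha_0=1$, induction gives $\Phi_t\le160L\rho^2/(t+2)$ for all $t\ge1$. ∎

### Proof of Theorem 2

*Scaling.* For a hidden pair of order $K$, set $\lambda=256K/\tau$.

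For (S), take $\theta=\sqrt{\Delta/\lambda}$ and $f(X)=\lambda\theta^2f_S(X/\theta)$. On a valid instance, the initial gap is at most $\Delta$. Since $\lambda\theta=16\sqrt K\varepsilon$, Markov's inequality shows that a solver has $\|\nabla f_S(\widehat X/\theta)\|_2\le1/(8\sqrt K)$ with probability at least $1/2$.

For (C), take $\theta=R/\sqrt K$ and $f(X)=\lambda\theta^2f_C(X/\theta)$, so that $\lambda\theta^2=256\varepsilon$. On a valid instance, $W=\theta\mathcal A^*w$ satisfies $\|W\|_*\le R$ and $f(W)\le\varepsilon$. A solver therefore has $\mathbb Ef(\widehat X)\le2\varepsilon$, and $f_C(\widehat X/\theta)\le1/64$ with probability at least $1/2$.

Now suppose that $\lambda H_0$ has profile $(L,\Lambda,\Gamma)$. In both tasks, Lemma 2 shows that a known scalar multiple of $\widehat X$ is good with overall probability at least $15/32$. Each value of $f$ can be computed from one value of $Q$. On invalid instances, the simulation uses $|Q|$ in place of $Q$.

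*Row instances.* Take $K=1$, $d=\lfloor\tau\Lambda/768\rfloor$ and $\vartheta=1/d$. Let $\mathcal AX$ be the first row of $X$, and let $w$ be uniform on the sphere. The operator $\lambda H_0$ has norm at most $3\lambda\le L$ and trace $\lambda(2d+4)\le3\lambda d\le\Lambda$. It therefore has the required profile.

By Lemma 2, $\|\nabla f\|_{\mathrm F}\le2\lambda\theta$. This bound equals $32\varepsilon$ for (S) and $512\varepsilon/R$ for (C). Put $\pi=\min\{1,512^2/\chi\}$, with $\pi=1$ if $\chi=0$. Let $F(X;\xi)=\xi f(X)/\pi$, where $\xi$ is Bernoulli with mean $\pi$. Then Assumption 1 holds with $L_F=L/\pi$.

Only queries with $\xi=1$ require values of $Q$. There are more than $8\pi T$ such queries with probability at most $1/8$, and we abort in that case. The resulting procedure uses at most $16\pi T$ evaluations and succeeds with probability at least $11/32$. Lemmas 3 and 4(i) give
$$T=\Omega\big(\tau\Lambda(1+\chi)/\log(\tau\Gamma)\big). \tag{12}$$

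*Block instances.* Use the exact oracle and the hidden pair of Lemma 4(ii), which has order $K$. Set
$$b=\sqrt{\Gamma/(6\lambda)},\qquad d=\lceil b^2\rceil,\qquad\vartheta=b/d. \tag{13}$$
Suppose $b\ge\max\{K,12\}$. Then $\vartheta\in[1/d,1/12]$ and $d\le\tau\Gamma$. The norm, partial traces and trace of $\lambda H_0$ are at most
$$3\lambda,\qquad\lambda(2K+4\vartheta^2d)\le6\lambda K,\qquad\lambda(2K^2+4b^2)\le\Gamma,$$
respectively. The required profile therefore holds whenever $1\le K\le\tau L_\tau/768$.

Take $K=\lfloor\tau L_\tau/768\rfloor$. This is at least $1$, because $\tau L_\tau\ge\sqrt{\tau L}\ge768$. Moreover,
$$bK=\sqrt{\tau\Gamma K/1536}\ge\tau\sqrt{L_\tau\Gamma}/1536 .$$
If $b\ge1024K$, Lemmas 3 and 4(ii) give $T=\Omega(\tau\sqrt{L_\tau\Gamma}/\log(\tau\Gamma))$. Otherwise $bK\le1024K^2\le\tau\Lambda$, and (12) gives the same bound. Combining this bound with (12) proves the theorem. ∎

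### Proof of Theorem 3

(a) Use (13) with $K=1$, so that $b^2=\tau\Gamma/1536\ge144$. Write $u,v$ for the hidden unit vectors. Let $\mathcal S$ be the span of the $T$ matrices, restricted to the active $d\times d$ block, and let $\Pi_{\mathcal S}$ be the orthogonal projector onto it. This span is independent of $u,v$, so
$$\mathbb E\|\Pi_{\mathcal S}(uv^\top)\|_{\mathrm F}^2\le T/d^2 .$$
If $\mathcal S$ contains a good matrix, then $\|\Pi_{\mathcal S}(uv^\top)\|_{\mathrm F}\ge3\vartheta/4$. Markov's inequality gives $15/32\le16T/(9b^2)$, and hence $T\ge b^2/4$.

(b) With Frobenius norms, Lemma 2 and the scaling above hold with $K=1$ for every hidden pair, since $\|\mathcal A^*y\|_{\mathrm F}=\|y\|$. Let $\mathcal AX$ be the diagonal of $X$. Take $d=\lfloor\tau\Gamma/768\rfloor$ and $\vartheta=1/d$, and let $w$ be uniform on the sphere. The norm and partial traces of $\lambda H_0$ are at most $3\lambda\le L$, and its trace is at most $3\lambda d\le\Gamma$. Lemmas 3 and 4(i) give the claim.

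(c) Here $L_\tau=L$. Use (13) with $K=\lfloor\tau L/768\rfloor$. Since $b^2\ge\Gamma/(2L)\ge(\tau L)^2/2$, we have $b\ge\max\{K,12\}$. On any valid instance, a scalar multiple of the output is good with probability at least $1/2$. A good matrix $X$ satisfies $\|U^\top XV-I_K/\sqrt K\|_{\mathrm F}\le1/4$, so its rank is at least $15K/16$. ∎
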